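\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{frontmatter}
\title{The exact order of martingale tails under unconditional Bernstein conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan proved a Bernstein type inequality for martingales in terms of the variance, assuming only bounds on unconditional moments. We determine, up to a constant factor, the largest tail probability compatible with his assumption, for all deviations up to the order $n$. The result holds for a whole scale of weaker assumptions, including the classical Bernstein condition. We also show that the scale parameter in Fan's tail bound can be multiplied by $\sqrt{2/e}$, and by no smaller number. As a consequence of the method, the worst case of $\PP(S_n\ge nx)$ in the theorem of Lesigne and Voln\'y has the exact order $n^{-1/6}\exp\{-(3nx^2/2)^{1/3}\}$.
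\end{abstract}

\begin{keyword}
martingales; concentration inequalities; Bernstein's condition; large deviations; best constants
\MSC Primary 60G42; 60E15; 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}
Most exponential inequalities for martingales require almost sure control of the conditional laws of the differences. Let $(X_i,\mathcal F_i)_{i=1,\dots,n}$ be real martingale differences and let $S_k=X_1+\dots+X_k$. The Azuma--Hoeffding inequality \cite{A67,H63} uses uniform bounds on the $X_i$, and Freedman's inequality \cite{F75} also uses a bound on the predictable quadratic variation. Recent results under conditional Orlicz norms are given by Shen and Lv \cite{SL26}.

Fan \cite{F17} obtained an inequality that involves only unconditional moments. Put $\sigma^2=\Var(S_n)/n$ and suppose that
\begin{equation}\label{fancond}
\frac1n\sum_{i=1}^n\E|X_i|^k\le\frac{k!\,\epsilon^{k-2}}{2(k-1)^{k/2}}\,\sigma^2,\qquad k=2,3,\dots
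\end{equation}
His Theorem 2.1 bounds $\E e^{tS_n/\sqrt n}$ for $0\le t<1/\epsilon$ and yields, for $x>0$,
\begin{equation}\label{fan}
\PP\Big(\max_{k\le n}S_k\ge x\sigma\sqrt n\Big)\le\exp\bigg\{-\frac{x^2}{1+\sqrt{1+2x\epsilon/\sigma}+x\epsilon/\sigma}\bigg\}.
\end{equation}
The proof sums the moment inequalities of Rio \cite{R09}, who had derived a related bound when the $\E e^{X_i^2}$ are bounded. Fan also gave an example with tail at least $e^{-Cx}$.

A second line of work starts with Lesigne and Voln\'y \cite{LV01}. If the $\E e^{|X_i|}$ are bounded, they showed that
\[
\PP(S_n>nx)\le\exp\{-(\tfrac12-o(1))(nx^2)^{1/3}\},
\]
and that the power $1/3$ is optimal. If the $\E e^{|X_i|^\alpha}$ are bounded, Fan, Grama and Liu \cite{FGL12} obtained the exponent $(nx^2/16)^{\alpha/(\alpha+2)}$, together with an example with exponent $3n^{\alpha/(\alpha+2)}$ at $x=1$. For refinements, and for vector-valued and noncommutative versions, see \cite{FGL17,L18,FG19,JLZ26}. In both lines of work, the upper and lower bounds known to us differ by a constant factor \emph{in the exponent}.

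In this paper we reduce the gap to a constant factor \emph{in the probability}. Under (\ref{fancond}) we prove that
\begin{equation}\label{intro}
\PP\Big(\max_{k\le n}|S_k|\ge x\sigma\sqrt n\Big)\le C\min\Big\{1,\Big(\frac1{x^2}+\frac{\sigma^2}{\epsilon^2}\sqrt y\Big)e^{-y}\Big\},\quad y=\sqrt{\frac e2}\,\frac{x\sigma}{\epsilon}.
\end{equation}
For every $n$, every $\sigma\le\epsilon$ and every threshold $x\sigma\sqrt n\le\epsilon n$, some martingale attains this bound up to an absolute constant. The same two-sided result holds under weaker moment conditions, with a different $y$. It also gives the exact order in the settings of \cite{LV01} and, for $\alpha\le2$, of \cite{FGL12}.

Our method replaces moment inequalities and truncation at a fixed level by special functions of time and position, in the spirit of Burkholder \cite{B88}. To get the right power of $y$, we combine a variance-stabilizing change of variable with the cubic test functions and Gaussian comparison of Eaton \cite{E74}; see Bentkus \cite{B04} and Pinelis \cite{P06} for such comparisons with bounded martingale differences. The lower bound uses Cram\'er's change of measure.

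Section \ref{s2} contains the martingale inequalities and the proof of their optimality. Section \ref{s3} gives an application to functions of independent random variables.

\section{Concentration inequalities for martingales}\label{s2}
Write $\mu_r=\frac1n\sum_{i=1}^n\E|X_i|^r$, so that $\sigma^2=\mu_2$, and assume $\sigma>0$. Fix $\alpha\in(0,2]$ and set
\[
p=\frac2\alpha,\quad\beta=\frac1{p+1}=\frac\alpha{\alpha+2},\quad I(u)=\Big(\frac{u^2}{2\beta}\Big)^\beta,\quad\psi(u)=\min\{u^2,1\}e^{|u|^\alpha}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change from line to line. The letter $N$ denotes a standard normal variable. Since $2\beta\le1$, the function $I$ is concave and subadditive on $[0,\infty)$. Moreover, for $u>0$,
\begin{equation}\label{I}
u^2=2\beta I(u)^{p+1},\qquad I'(u)^2=2\beta I(u)^{1-p},\qquad u^2e^{2I(u)}\le C\psi(u),
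\end{equation}
the last bound because $2\beta<\alpha$.

\subsection{Sharp version of Fan's inequality}
We consider the Bernstein type condition
\begin{equation}\label{B}
\mu_k\le\kappa_\alpha(k)\,\epsilon^{k-2}\sigma^2\quad\text{for }k=2,3,\dots,\qquad\kappa_\alpha(k)=\frac{k!}{2(k-1)^{(1-1/\alpha)k}}.
\end{equation}
It becomes weaker as $\alpha$ decreases. For $\alpha=2$ it is (\ref{fancond}), and for $\alpha=1$ it is the classical condition $\mu_k\le\frac12k!\epsilon^{k-2}\sigma^2$. For $x>0$ define
\[
b=\frac{(\alpha e)^{1/\alpha}}{e}\,\epsilon,\qquad y=I\Big(\frac{x\sigma}b\Big),\qquad\Psi(x)=\min\Big\{1,\Big(\frac1{x^2}+\frac{\sigma^2}{\epsilon^2}\sqrt y\Big)e^{-y}\Big\}.
\]
Then $b\le\epsilon$, and Stirling's formula gives
\begin{equation}\label{stir}
c\,\Gamma(k/\alpha+1)b^k\le\kappa_\alpha(k)\epsilon^k\le C\,\Gamma(k/\alpha+1)b^k,\qquad k\ge2.
\end{equation}

\begin{theorem}\label{main}
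Under condition (\ref{B}), for all $n\ge1$ and $x>0$,
\[
\PP\Big(\max_{k\le n}|S_k|\ge x\sqrt{\Var(S_n)}\Big)\le C\,\Psi(x).
\]
\end{theorem}

\begin{remark}
We compare this bound with (\ref{fan}).
\begin{enumerate}
\item For $\alpha=2$ the theorem is (\ref{intro}). The right side of (\ref{fan}) always exceeds $e^{-x\sigma/\epsilon}$, so the gain is exponential in $x$.
\item If the deviation $x\sigma$ is fixed and $\sigma\to0$, our bound is $O(\sigma^2)$, whereas the bound (\ref{fan}) stays away from zero.
\item The classical Bernstein condition is not covered by (\ref{fan}). For it we get $y=(3x^2\sigma^2/(2\epsilon^2))^{1/3}$.
\item Theorem \ref{lower} shows that only the constant $C$ can be improved, for deviations up to the order $n$. We do not compute $C$. Bounds with explicit constants, one of which is below (\ref{fan}) for every $x$, are in Theorem \ref{explicit}.
\end{enumerate}
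\end{remark}

We shall deduce Theorem \ref{main} from the following inequality, which holds for every martingale.

\begin{theorem}\label{weak}
Let $K=\frac1n\sum_{i=1}^n\E\psi(X_i)$. If $u>0$ and $y=I(u)\ge1$, then
\[
\PP\Big(\max_{k\le n}|S_k|\ge u\sqrt n\Big)\le CK\,y^{-1/2}e^{-y}.
\]
\end{theorem}

Its proof needs two lemmas.

\begin{lemma}\label{elem}
(i) Let $f$ be convex with locally Lipschitz derivative, let $a>0$, and let $\Pi$ be the affine function equal to $f$ at $\pm a$. Then
\[
f(\xi)\le\Pi(\xi)+\tfrac12M(\xi^2-a^2)_+,
\]
where $M$ is the essential supremum of $f''$ on the smallest interval containing $-a$, $a$ and $\xi$.

(ii) Let $s>0$, $z=I(s)\ge1$, $k\ge1$ and $d=(|\xi|^\alpha-z)_+$. Then
\[
I(s+|\xi|/\sqrt k)\le z+d/4+C(1+\sqrt{z/k}),\qquad\xi^2-z^p\le pz^{p-1}(1+d)^p.
\]
\end{lemma}
\emph{Proof.} (i) For $|\xi|\le a$ use convexity. Otherwise, $f(w)-\Pi(w)-M(w^2-a^2)/2$ is concave on the stated interval and vanishes at $\pm a$, so it is nonpositive at $\xi$.

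(ii) If $|\xi|^\alpha\le2z$, the increment of $I$ is at most $I'(s)(2z)^{p/2}/\sqrt k=C\sqrt{z/k}$. If $|\xi|^\alpha>2z$, it is at most $I(\xi)\le|\xi|^\alpha/8+C\le d/4+C$. Finally, $\xi^2-z^p\le(z+d)^p-z^p\le pd(z+d)^{p-1}$. \hfill\qed

\medskip
Define $u_0>0$ by $I(u_0)=1/\beta$. Put $F(u)=e^{I(u)}$ for $|u|\ge u_0$ and $F(u)=e^{1/\beta}u^2/u_0^2$ for $|u|<u_0$.

\begin{lemma}\label{strong}
For $1\le k\le n$, we have $k\,\E F(S_k/\sqrt k)\le C\sum_{i=1}^k\E\psi(X_i)$.
\end{lemma}
\emph{Proof.} Since $uI'(u)=2\beta I(u)$, the function $F$ is $C^1$ and $F(u)/u^2$ is nondecreasing on $(0,\infty)$. For $|u|>u_0$ we have $F''=I^{-p}(2\beta I+2\beta-1)e^I$. Hence $F$ is convex, and
\begin{equation}\label{F2}
F''\le CI(u)^{1-p}e^{I(u)}\quad\text{a.e. on }[-u,u],\quad\text{whenever }I(u)\ge1.
\end{equation}
The case $k=1$ follows from $F\le C\psi$. For $k\ge2$ and $s\ge0$, put
\[
f(\xi)=kF(s+\xi/\sqrt k),\qquad f_*=(k-1)F\big(s\sqrt{k/(k-1)}\big),\qquad z=I(s).
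\]
It suffices to find an affine function $\Pi$ with $\Pi(0)\le f_*$ and $f\le\Pi+C\psi$. Indeed, by symmetry the same then holds for $s<0$. Taking $s=S_{k-1}/\sqrt k$ and $\xi=X_k$, and conditioning on $\mathcal F_{k-1}$, gives the induction step.

Let $z_1$ be a large constant. If $z\le z_1$, let $\Pi$ be the tangent to $f$ at $0$. Monotonicity of $F(u)/u^2$ gives $\Pi(0)\le f_*$. By (\ref{F2}) and subadditivity, $f(\xi)-\Pi(\xi)\le C\xi^2e^{I(\xi)}\le C\psi(\xi)$.

If $z>z_1$, let $\Pi$ agree with $f$ at $\pm a$, where
\[
a^2=z^p\Big(1+\frac1{2k}-\frac2{\beta z}\Big).
\]
By (\ref{I}) we can fix $z_1$ so that $a\ge1$ and $s-a\ge u_0$. Concavity of $I$ and $\cosh t\le e^{t^2/2}$ give
\begin{align*}
\Pi(0)&\le ke^z\cosh\big(I'(s)a/\sqrt k\big)\le ke^{-2/k}\exp\Big\{z+\beta z\Big(\frac1k+\frac1{2k^2}\Big)\Big\}\\
&\le(k-1)\exp\{z(1-1/k)^{-\beta}\}=f_*.
\end{align*}
We have $f\le\Pi$ on $[-a,a]$. If $|\xi|>a$, then $|\xi|^\alpha\ge z+cz/k-C$. With $d=(|\xi|^\alpha-z)_+$, this implies $z/k\le C(1+d)$ and $z+d\le|\xi|^\alpha+C$. So Lemma \ref{elem} and (\ref{F2}) give
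\[
f(\xi)-\Pi(\xi)\le C(1+d)^pe^{z+d/4+C\sqrt{1+d}}\le Ce^{z+d}\le C\psi(\xi),
\]
as required. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{weak}.} Assume $K<\infty$ and write $\Theta=y^{-1/2}e^{-y}$. By symmetry it is enough to treat $\max_kS_k$. Stop the martingale when it first reaches $[u\sqrt n,\infty)$. This does not increase $K$, and it remains to bound $\PP(S_n\ge u\sqrt n)$.

On this event some $|X_i|$ is at least $u/\sqrt n$. If $n\le2^{1-p}\beta y$, then $(u/\sqrt n)^\alpha\ge2y$, and a union bound gives $nKe^{-2y}\le CK\Theta$. So assume $y\le Cn$. Chebyshev's inequality then settles $n=1$. Let $n\ge2$ and $m=\lceil n/2\rceil$.

\emph{Step 1: test functions.} For $m\le k\le n$ put $t_k=(k/n)^\beta\in[2^{-1/2},1]$ and
\[
v_k(r)=\E\Big(1+\sqrt y\,\big(r+\sqrt{(1-t_k)/2}\,N-\sqrt y\big)\Big)_+^3,\qquad g_k=\min\{\sqrt y,(1-t_k)^{-1/2}\}.
\]
Both $v_k$ and $v_k''$ are nonnegative, nondecreasing and convex, and $v_n\ge1$ on $[\sqrt y,\infty)$. Since $1-t_k\ge\beta(n-k)/n$ and $y\le Cn$, we have $g_k^2\le Cn/\max\{n-k,1\}$. Hence
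\begin{equation}\label{g}
g_m\le C,\qquad\sum_{k=m}^ng_k^{3/2}\le Cn.
\end{equation}
Write $a=\sqrt y$ and $W=r+\sqrt{(1-t_k)/2}\,N$. We have $v_n(w)+v_n''(w)/y\le Ce^{2a(w-a)-a|w-a|}$. Tilting the law of $W$ by $e^{2aW}$ therefore gives
\[
v_k(r)+v_k''(r)/y\le Ce^{2a(r-a)+a^2(1-t_k)}\,\E e^{-a|W-t_ka|}.
\]
The last expectation is at most $\min\{1,2/(a\sqrt{\pi(1-t_k)})\}\le2g_k/a$. Completing the square, we get
\begin{equation}\label{v1}
v_k(r)+v_k''(r)/y\le Cg_k\Theta\exp\{r^2/t_k-(r-t_ka)^2/t_k\}.
\end{equation}
As $y\le4r^2+4(r-t_ka)^2$, it follows that
\begin{equation}\label{v2}
y\,v_k(r)+v_k''(r)\le Cg_k\Theta\,r^2e^{r^2/t_k},\qquad r\ge1.
\end{equation}

\emph{Step 2: one step of the martingale.} Let $\varphi=\sqrt I$ on $[\sqrt{2\beta},\infty)$, extended to the left by its tangent line. Then $\varphi$ is increasing and concave, and $(\varphi')^2=\frac\beta2\max\{1,\varphi\}^{-2p}$ by (\ref{I}). Thus $R_k=\varphi(S_k/\sqrt n)$ is a supermartingale. We claim that, for $m<k\le n$,
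\begin{multline}\label{step}
\E[v_k(R_k)|\mathcal F_{k-1}]-v_{k-1}(R_{k-1})\\
\le\frac{C\Theta}n\Big(g_k^{3/2}\big(1+F(S_{k-1}/\sqrt{k-1})\big)+1+\E[\psi(X_k)|\mathcal F_{k-1}]\Big).
\end{multline}
Put $\Delta=R_k-R_{k-1}$ and $\delta^2=(t_k-t_{k-1})/2$, so that $\frac\beta{2n}t_k^{-p}\le\delta^2\le C/n$. Let $f(\xi)=v_k(R_{k-1}+\xi)$, and let $\Pi$ be the affine function equal to $f$ at $\pm\delta$. Its slope is nonnegative, so $\E[\Pi(\Delta)|\mathcal F_{k-1}]\le\Pi(0)$.

The function $w\mapsto\frac12(f(\sqrt w)+f(-\sqrt w))$ has derivative $\frac14\int_{-1}^1f''(\theta\sqrt w)\,d\theta$, which is nondecreasing because $f''$ is convex. Jensen's inequality, applied to $\delta^2N^2$, gives $\Pi(0)\le v_{k-1}(R_{k-1})$.

It remains to bound $f(\Delta)-\Pi(\Delta)$ when $|\Delta|>\delta$. Set
\[
\rho=\max\{1,\min(R_{k-1},R_k)\},\qquad z=\rho^2/t_k,\qquad d=|X_k|^\alpha-z.
\]
The formula for $\varphi'$ gives $\Delta^2\le\frac\beta{2n}\rho^{-2p}X_k^2$. Hence $d>0$ and, by Lemma \ref{elem}(ii),
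\begin{equation}\label{jump}
\Delta^2-\delta^2\le\frac\beta{2n}\rho^{-2p}(X_k^2-z^p)\le\frac{C(1+d)^p}{n\rho^2}.
\end{equation}
Since $X_k\ne0$, the martingale has not been stopped before time $k$. So $\rho^2\le y$ and $z\le Ck$. Let $\hat r=\max\{1,R_{k-1},R_k\}$, and let $s>0$ satisfy $I(s)=z$. By the homogeneity of $I$ and Lemma \ref{elem}(ii),
\[
\hat r^2/t_k\le I(s+|X_k|/\sqrt k)\le z+d/4+C.
\]
As $\delta^2\le C/n$ and $z\le Cn$, the number $\bar r=\hat r+\delta$ satisfies $\bar r^2/t_k\le z+d/4+C\sqrt{1+d}$. In particular $\bar r^2\le C\rho^2(1+d)$. In Lemma \ref{elem}(i) we have $M\le v_k''(\bar r)$. Thus (\ref{v2}), (\ref{jump}) and Young's inequality give
\[
f(\Delta)-\Pi(\Delta)\le\frac{C\Theta}ng_ke^{z+d/3}\le\frac{C\Theta}n\big(g_k^{3/2}e^z+e^{|X_k|^\alpha}\big).
\]
Finally, $z\le\max\{\sqrt2,I(S_{k-1}/\sqrt{k-1})\}$, $e^I\le C+F$ and $e^{|\xi|^\alpha}\le e+\psi(\xi)$. This proves (\ref{step}).

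\emph{Step 3: summation.} Let $\nu$ be the first $k\in[m,n]$ with $R_k\ge1$, and let $\nu=\infty$ if there is none. Kolmogorov's inequality gives $\PP(\nu\le n)\le CK$, and Lemma \ref{strong} gives $\E F(S_k/\sqrt k)\le CK$ for $k\ge m$. Integrate (\ref{step}) over $\{\nu<k\}$, sum over $k$ and use (\ref{g}). This yields
\[
\PP(S_n\ge u\sqrt n)\le\E[v_n(R_n);\nu\le n]\le\E[v_\nu(R_\nu);\nu\le n]+CK\Theta.
\]
On $\{\nu=m\}$ we have $R_m^2/t_m=I(S_m/\sqrt m)$, so (\ref{v1}) gives $v_m(R_m)\le C\Theta(1+F(S_m/\sqrt m))$.

On $\{\nu=k\}$ with $k>m$, we have $1\le R_k^2\le1+I(X_k/\sqrt n)$. By (\ref{v2}) and $g_k\le y$,
\[
v_k(R_k)\le C\Theta e^{2I(X_k/\sqrt n)}\le C\Theta\big(1+\psi(X_k)/n\big).
\]
The last inequality is clear if $X_k^2\le n$, and follows from (\ref{I}) otherwise. Summing over $k$ gives $\E[v_\nu(R_\nu);\nu\le n]\le CK\Theta$. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{main}.} Rescale so that $b=1$; then $\epsilon$ depends only on $\alpha$. If $y\le2$, Kolmogorov's bound $\min\{1,x^{-2}\}$ suffices. Let $y>2$.

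By (\ref{stir}), $\mu_r\le C\sigma^2\Gamma(r/\alpha+1)$ for integers $r\ge2$. H\"older's inequality extends this to real $r\ge2$, because $(\log\Gamma)''$ is bounded on $[1,\infty)$. Also
\[
\psi(\xi)\le C\xi^2+\sum_{j\ge p}|\xi|^{\alpha j}/j!.
\]
With $\lambda=1-1/y$ we therefore have
\[
\frac1n\sum_{i=1}^n\E\psi(\lambda X_i)\le\frac{C\sigma^2}{1-\lambda^\alpha}\le C\sigma^2y.
\]
Apply Theorem \ref{weak} to $(\lambda X_i)$ with $u=\lambda x\sigma$. Since $I(u)=\lambda^{2\beta}y\ge y-1$, the resulting bound is $C\sigma^2\sqrt y\,e^{-y}$. \hfill\qed

\subsection{Optimality}
\begin{theorem}\label{lower}
Let $A\ge1$. There is $c=c(\alpha,A)>0$ with the following property. For all $n\ge1$, $0<\sigma\le\epsilon$ and $0<x\le A\epsilon\sqrt n/\sigma$, there is a martingale that satisfies (\ref{B}), has $\Var(S_n)=n\sigma^2$, and has
\[
\PP\big(S_n\ge x\sqrt{\Var(S_n)}\big)\ge c\,\Psi(x).
\]
\end{theorem}

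Some restriction on $x$ is necessary: for fixed $n$, a union bound shows that the tail decays at least like $e^{-cx^\alpha}$. When $\alpha=2$, the assumption $\sigma\le\epsilon$ covers nearly all possible variances, since (\ref{B}) with $k=3$ forces $\sigma\le3\epsilon/\sqrt8$.

The main step is the following construction.

\begin{proposition}\label{ex}
Let $A\ge1$, $1\le u\le A\sqrt n$ and $y=I(u)$. There is a martingale with
\[
\PP(S_n\ge u\sqrt n)\ge c\sqrt y\,e^{-y},\qquad\max_{k\le n}\E e^{|X_k|^\alpha}\le Cy,
\]
and $\mu_{\alpha r}\le C\,\Gamma(r+1)$ for all real $r\ge1$. Here $c$ and $C$ depend only on $\alpha$ and $A$.
\end{proposition}

The differences will grow along a rare trajectory, and the martingale will be stopped as soon as it strays from that trajectory. We use a routine local estimate.

\begin{lemma}\label{local}
There are absolute constants $c,L_0,D_0>0$ with the following property. Let $\Sigma_1,\dots,\Sigma_m$ be the partial sums of independent centered variables bounded by $2$, and let $V=\Var(\Sigma_m)$. For every interval $\mathcal J\subset[-20\sqrt V,20\sqrt V]$ of length $|\mathcal J|\ge L_0$,
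\[
\PP\Big(\Sigma_m\in\mathcal J,\ \max_k|\Sigma_k|\le D_0\sqrt V\Big)\ge c|\mathcal J|/\sqrt V.
\]
\end{lemma}
\emph{Proof.} By the Berry--Esseen theorem, the distribution functions of $\Sigma_m/\sqrt V$ and $N$ differ by at most $2/\sqrt V$. So $\PP(\Sigma_m\in\mathcal J)\ge(\phi(20)|\mathcal J|-4)/\sqrt V$, where $\phi$ is the normal density.

If $L_0$ is large, then $V\ge12$, and the variables split into two consecutive groups, each of variance at least $V/3$. If $\max_k|\Sigma_k|>D_0\sqrt V$, one group has a partial sum of modulus above $D_0\sqrt V/2$. For each group this has probability at most $4/D_0^2$. Conditionally on that group, the Berry--Esseen theorem for the other group bounds the probability of $\{\Sigma_m\in\mathcal J\}$ by $(|\mathcal J|+4)\sqrt{3/V}$. Now take $L_0$ and $D_0$ large. \hfill\qed

\medskip
\noindent\emph{Proof of Proposition \ref{ex}.} Constants may now depend on $A$. Let $\eta_k$ be independent symmetric signs. By the central limit theorem,
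\begin{equation}\label{rad}
\inf_{n\ge1}\PP(\eta_1+\dots+\eta_n\ge\sqrt n)>0.
\end{equation}
So $X_k=u\eta_k$ works for bounded $y$, and we may assume that $y$ is large.

\emph{Step 1: construction.} Put
\[
C_1=2^pA^2,\quad L=\max\{L_0,3C_1\},\quad D=2(D_0+2),\quad s_*=\max\{L^2,4D^2\}.
\]
A constant $\gamma\ge1$ and a level $\ell\in[y/2,y]$ will be chosen below. Let $s_j=2^{j-J}\ell$ for $0\le j\le J$, where $J\ge1$ is such that $s_0\in[s_*,2s_*)$. The function
\[
q(\tau)=\tau-\gamma\log\big(1+\tau/(2\gamma)\big)
\]
is increasing and satisfies $\tau/2\le q(\tau)\le\tau$. Put $T=\int_{s_0}^\ell q^p$, define $\tau_k$ by $\int_{s_0}^{\tau_k}q^p=kT/n$, and set $\delta_k^2=(\tau_k-\tau_{k-1})/2$. Since $T\le\beta y^{p+1}\le A^2n$,
\begin{equation}\label{mesh}
2\delta_k^2\le C_1/\tau_{k-1}\le1,
\end{equation}
whatever the value of $\gamma$. Define
\[
R_k=s_0+\sum_{i\le k}\delta_i\eta_i,\qquad B_k=R_k-\tau_k,\qquad Z_k=e^{2R_k-\tau_k}=e^{\tau_k+2B_k}.
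\]
Then $(Z_k)$ is a supermartingale. Let $k_j$ be the first $k$ with $\tau_k\ge s_j$, so that $k_0=0$ and $k_J=n$. Let $\mathcal A_k$ be the event that $|B_i|\le D\sqrt{\tau_i}$ for all $i\le k$ and $|B_{k_j}|\le\sqrt{s_j}$ for all $k_j\le k$. On $\mathcal A_k$ we have $\tau_k/2\le R_k\le2\tau_k$. The martingale differences are
\[
Y_k=\sqrt{2n/T}\,R_{k-1}^p\,\delta_k\eta_k\ \text{ on }\mathcal A_{k-1},\qquad Y_k=0\ \text{ otherwise}.
\]

\emph{Step 2: survival.} Let $m_j=\E[Z_{k_j};\mathcal A_{k_j}]$. We claim that, for $1\le j\le J$ and $L\le h\le\sqrt{s_j}$,
\begin{equation}\label{surv}
\E\big[Z_{k_j};\mathcal A_{k_j},|B_{k_j}|\le h\big]\ge c_0\,h\,s_j^{-1/2}m_{j-1},
\end{equation}
with $c_0>0$ independent of $\gamma$.

On the block $k_{j-1}<k\le k_j$, (\ref{mesh}) gives $s_j/8\le\sum\delta_k^2\le s_j/2$ and $\sum\delta_k^4\le C_1$. Tilt each $\eta_k$ in the block by $e^{2\delta_k\eta_k}/\cosh(2\delta_k)$. Since $\log\cosh t\ge t^2/2-t^4/12$, the ratio $Z_{k_j}/Z_{k_{j-1}}$ is at least $e^{-2C_1}$ times the density of the tilted law.

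Under this law, the variables $\delta_k(\eta_k-\tanh2\delta_k)$ are independent, centered and bounded by $2$. Their total variance $V$ lies in $[s_j/40,s_j]$, because $\cosh^2\sqrt2<5$. Their partial sums differ from $B_k-B_{k_{j-1}}$ by at most $3\sum\delta_k^4\le L$.

Condition on the first $k_{j-1}$ signs, and suppose that $\mathcal A_{k_{j-1}}$ occurs. Then $|B_{k_j}|\le h$ means that the centered sum lies in an interval of length $2h$, contained in $[-3\sqrt{s_j},3\sqrt{s_j}]\subset[-20\sqrt V,20\sqrt V]$. If the centered partial sums are bounded by $D_0\sqrt V$, then $|B_k|\le(D_0+2)\sqrt{s_j}\le D\sqrt{\tau_k}$ throughout the block. Lemma \ref{local} now proves (\ref{surv}).

In particular $m_j\ge c_0m_{j-1}$. Fix $\gamma\ge1$ with $2^{\gamma-1}c_0\ge1$, and put $M=\ell^\gamma m_{J-1}$. The sequence $s_j^{\gamma-1}m_j$ is nondecreasing and $m_0=e^{s_0}\ge1$, so $M\ge\ell$. For $k_j\le k<k_{j+1}$ we have $\tau_k\le2s_j$ and $\E[Z_k;\mathcal A_k]\le m_j$. Hence
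\begin{equation}\label{mass}
\tau_k^\gamma\,\E[Z_k;\mathcal A_k]\le M,\qquad0\le k<n.
\end{equation}
By (\ref{surv}) with $j=J$ and $h=L$, the event $\mathcal G=\mathcal A_n\cap\{|B_n|\le L\}$ satisfies
\begin{equation}\label{G}
\PP(\mathcal G)\ge cM\ell^{-1/2}e^{-\ell-\gamma\log\ell}.
\end{equation}

\emph{Step 3: moments.} Since $2n\delta_{k+1}^2/T\le q(\tau_k)^{-p}$, on $\mathcal A_k$ we have
\[
|Y_{k+1}|^\alpha\le H_k:=R_k^2/q(\tau_k)=\tau_k+2B_k+\gamma\log\tau_k+O(1).
\]
So (\ref{mass}) gives $\E[e^{H_k};\mathcal A_k]\le CM$. Also, $|\sqrt{H_k}-\sqrt\tau|\le C$ on $\mathcal A_k$ for all $\tau\in[\tau_k,\tau_{k+1}]$. The inequality $\log w\le2(\sqrt w-1)$ then yields
\[
H_k^r\le r^re^{-r}e^{-(\sqrt{H_k}-\sqrt r)^2}e^{H_k}\le Cr^re^{-r}e^{-(\sqrt\tau-\sqrt r)^2/2}e^{H_k}.
\]
As $T\ge c\ell^{p+1}$, we have $1/n\le C(\tau_{k+1}-\tau_k)/\ell$. Therefore, for $r\ge1$,
\begin{equation}\label{mom}
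\frac1n\sum_{k=1}^n\E|Y_k|^{\alpha r}\le\frac{CM}\ell r^re^{-r}\int_0^\infty e^{-(\sqrt\tau-\sqrt r)^2/2}d\tau\le\frac{CM}\ell\,\Gamma(r+1),
\end{equation}
since the integral is at most $C\sqrt r$.

\emph{Step 4: the terminal value.} On $\mathcal G$, Taylor's formula gives
\[
\sum_{k=1}^nR_{k-1}^p\delta_k\eta_k\ge\beta(R_n^{p+1}-s_0^{p+1})-C\ell^{p-1}\sum_{k=1}^n\delta_k^2\ge\beta\ell^{p+1}-C\ell^p.
\]
Integrating $q(\tau)^p=\tau^p-p\gamma\tau^{p-1}\log\tau+O(\tau^{p-1})$ gives
\[
T=\beta\ell^{p+1}-\gamma\ell^p\log\ell+O(\ell^p).
\]
Thus on $\mathcal G$ the sum $\sum_kY_k$ is positive, and
\[
I\Big(\frac1{\sqrt n}\sum_{k=1}^nY_k\Big)\ge\Big(\frac{(\beta\ell^{p+1}-C\ell^p)^2}{\beta T}\Big)^\beta\ge\ell+\gamma\log\ell-C_2,
\]
where $C_2$ depends only on $\alpha$ and $A$. Choose $\ell$ so that the right side equals $y$. For large $y$ this gives $\ell\in[y/2,y]$, as required.

Finally, let $X_k=\chi Y_k$, where $\chi$ is an independent Bernoulli variable of mean $\ell/M$, revealed at time $1$. The three assertions follow from (\ref{G}), the bound $\E[e^{H_k};\mathcal A_k]\le CM$, and (\ref{mom}). \hfill\qed

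\medskip
\noindent\emph{Proof of Theorem \ref{lower}.} Rescale so that $b=1$. For $k\ge2$,
\[
\frac{\kappa_2(k+1)}{\kappa_2(k)}=\frac{k+1}{\sqrt k}\Big(1-\frac1k\Big)^{k/2}\ge\frac3{\sqrt8}>1.06.
\]
Hence $\kappa_\alpha(k)\ge\kappa_2(k)\ge1.06^{k-2}$.

Suppose $x\sigma\le\epsilon$. Put $a=\sigma\max\{1,x\}\le\epsilon$ and $X_k=\chi a\eta_k$, where $\chi$ is an independent Bernoulli variable of mean $\sigma^2/a^2$. Then $\mu_k=\sigma^2a^{k-2}$, so (\ref{B}) holds. By (\ref{rad}), the tail probability is at least $c\min\{1,x^{-2}\}\ge c\Psi(x)$.

Suppose $x\sigma>\epsilon$. Then $y\ge1$ and $\Psi(x)\le2\sigma^2\sqrt y\,e^{-y}$. With probability $\theta\sigma^2$, use the martingale of Proposition \ref{ex} with $u=x\sigma$ and with $A\epsilon$ in place of $A$. Otherwise use $X_k=a\eta_k$. If $\theta=\theta(\alpha,A)>0$ is small, we can choose $a\le1.01\epsilon$ so that $\mu_2=\sigma^2$. For $k\ge3$, (\ref{stir}) gives
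\[
\mu_k\le C\theta\sigma^2\Gamma(k/\alpha+1)+\sigma^2a^{k-2}\le\Big(C\theta+\frac{1.01}{1.06}\Big)\kappa_\alpha(k)\epsilon^{k-2}\sigma^2.
\]
So (\ref{B}) holds for small $\theta$, and the tail probability is at least $c\theta\sigma^2\sqrt y\,e^{-y}$. \hfill\qed

\subsection{Explicit constants under Fan's condition}
\begin{theorem}\label{explicit}
Every martingale satisfies
\begin{equation}\label{cosh}
\E\cosh\frac{S_n}{\sqrt n}\le1+\frac e{4n}\sum_{i=1}^n\E\big[e^{X_i^2}-1\big].
\end{equation}
If (\ref{fancond}) holds and $b=\sqrt{2/e}\,\epsilon$, then for $|t|<1/b$, $y\ge3$ and $x>0$,
\begin{align}
\E\cosh\frac{tS_n}{\sqrt n}&\le1+\frac e4\,\frac{t^2\sigma^2}{1-b^2t^2},\label{e1}\\
\PP\Big(\max_{k\le n}|S_k|\ge yb\sqrt n\Big)&\le\frac{e^2}4\,\frac{\sigma^2}{b^2}\,ye^{-y},\label{e2}\\
\PP\Big(\max_{k\le n}S_k\ge x\sigma\sqrt n\Big)&\le\exp\bigg\{-\frac{x^2}{1+\sqrt{1+2xb/\sigma}+xb/\sigma}\bigg\}.\label{e3}
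\end{align}
Each of (\ref{e1})--(\ref{e3}) fails if $\sqrt{2/e}$ is replaced by a smaller positive number.
\end{theorem}

The next lemma uses a Herbst type differential inequality. The analogous bound $\E e^{\theta X}\le2^{\theta^2/2}$ for $\E e^{X^2}\le2$ is due to Leskel\"a and Zhukov \cite{LZ25}.

\begin{lemma}\label{sg}
Let $X$ be centered, let $L=\log\E e^{X^2}<\infty$, and let $v=\min\{\frac{31}{30}L,\max(L,1)\}$. Then $\E e^{\theta X}\le e^{v\theta^2/2}$ whenever $\theta^2\le1/3$.
\end{lemma}
\emph{Proof.} By symmetry take $\theta\ge0$. Put $\Lambda(\theta)=\log\E e^{\theta X}\ge0$ and $H=\theta\Lambda'-\Lambda$. Jensen's inequality for $\exp\{X^2-\theta X+\Lambda\}$, under the law tilted by $e^{\theta X}$, gives
\[
\Lambda''+(\Lambda')^2\le L+H.
\]
Let $L_1=\max(L,1)$. Then $\Lambda''\le L_1+\Lambda'(\theta-\Lambda')$. So $\Lambda'-L_1\theta$, which vanishes at $0$, is nonincreasing wherever it is positive. It is therefore never positive, and $\Lambda\le L_1\theta^2/2$.

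Also $(L+H)'=\theta\Lambda''\le\theta(L+H)$. For $\theta^2\le1/3$ this gives $\Lambda''\le Le^{\theta^2/2}\le L(1+\frac35\theta^2)$. Integrating twice yields $\Lambda\le\frac{31}{30}L\theta^2/2$. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{explicit}.} Assume that the right side of (\ref{cosh}) is finite. For $n\le2$, compare power series: $\E S_n^2/n=\mu_2$, and for $j\ge2$ we have $\E(S_n/\sqrt n)^{2j}\le2^j\mu_{2j}$ and $2^j/(2j)!\le1/(2\,j!)$.

For the induction, put $U(t,s)=t(\cosh(s/\sqrt t)-1)$. With $r=s/\sqrt t$,
\[
\partial_tU+\frac v2\partial_s^2U=\Big(1+\frac v2\Big)\cosh r-\frac r2\sinh r-1.
\]
Let $G(v)$ be the supremum of this expression over $r$. Then $G(0)=0$. For $v>0$, the supremum is attained at the positive root $r$ of $r\coth r=1+v$. Hence
\[
G'(v)=\tfrac12\cosh r=\tfrac14e^{1+v-\omega(r)},\qquad\omega(r)=r\coth r-\log(2\cosh r).
\]
Since $\omega'(r)=(\tanh r-r)/\sinh^2r<0$ and $\omega(\infty)=0$, we get $G(v)\le\frac e4(e^v-1)$. If $v\le1$, then $r\le2$ and $\omega(r)\ge\omega(2)\ge3e^{-4}$, so this bound improves by the factor $\exp\{-3e^{-4}\}$.

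Let $L$ and $v$ be related as in Lemma \ref{sg}. If $L=0$ or $L\ge1$, then $v=L$. Otherwise $L\le v\le1$. Since $w/(1-e^{-w})\le1.6$ on $(0,1]$, we then have
\[
\log\frac{e^v-1}{e^L-1}\le1.6\log\frac vL\le\frac{1.6}{30}<3e^{-4}.
\]
In all cases $G(v)\le\frac e4(e^L-1)$. For $k\ge3$, Lemma \ref{sg} and the heat equation give
\[
\E U(k,s+X)\le\E U(k,s+\sqrt vN)\le U(k-1,s)+G(v).
\]
Applying this to the conditional law of $X_k$, with $s=S_{k-1}$, proves (\ref{cosh}).

Now assume (\ref{fancond}) and rescale so that $b=1$. Then $\mu_{2j}\le a_jj!\sigma^2$, where
\[
a_j=\frac{(2j)!(e/2)^{j-1}}{2\,j!(2j-1)^j},\qquad a_1=1,\qquad\frac{a_{j+1}}{a_j}=e\Big(\frac{2j-1}{2j+1}\Big)^j\le1.
\]
So $\mu_{2j}\le j!\sigma^2$, and (\ref{cosh}) applied to $(tX_i)$ gives (\ref{e1}).

For (\ref{e2}), apply Doob's inequality to $\cosh(tS_k/\sqrt n)-1$ with $t=1-1/y$. Here $t^2/(1-t^2)\le(y-1)/2$, and $\cosh(y-1)-1\ge\frac12e^{y-1}(1-1/y)$ because $e^{y-1}\ge2y$.

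For (\ref{e3}), write its right side as $e^{-w}$. Then $x=\sqrt{2w}+w/\sigma$. Note that $\sigma^2\le2$, since $\sigma^4\le\mu_4\le2\sigma^2$. If $w\le3$, then
\[
x^2\ge w\big(2+2\sqrt w+w/2\big)\ge e^w-1.
\]
Indeed, the bracket is concave, $(e^w-1)/w$ is convex, and the bracket is the larger at $w=0$ and at $w=3$. Doob's inequality for $(S_k+\sigma\sqrt n/x)^2$ bounds the probability by $1/(1+x^2)\le e^{-w}$.

If $w>3$, put $h=\sigma\sqrt{2w}$ and use (\ref{e2}) with $y=w+h$. As $\sigma^2y\le h^2/2+h^3/6$, the probability is at most
\[
\frac{e^2}4\Big(\frac{h^2}2+\frac{h^3}6\Big)e^{-h}e^{-w}\le\frac{e^2}4\Big(\frac2{e^2}+\frac9{2e^3}\Big)e^{-w}<e^{-w}.
\]

Finally, any of (\ref{e1})--(\ref{e3}) with some $b'<b$ would give the tail bound $\exp\{-(1+o(1))x\sigma/b'\}$ as $x\to\infty$, uniformly in $n$. This contradicts Theorem \ref{lower} with $\alpha=2$, $\sigma=\epsilon$ and $n\ge x^2$. \hfill\qed

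\subsection{Case of bounded exponential moments}
We now return to the large deviation problem of \cite{LV01,FGL12}.

\begin{corollary}\label{LV}
Fix $\alpha\in(0,2]$, $K>1$ and $x>0$. Let $P_n$ be the supremum of $\PP(S_n\ge nx)$ over all martingales with $\max_{i\le n}\E e^{|X_i|^\alpha}\le K$. There are $c,C>0$, depending only on $\alpha$, $K$ and $x$, such that for all $n\ge x^{-2}$,
\[
c\le P_n\,n^{\frac\alpha{2(\alpha+2)}}\exp\Big\{\Big(\frac{\alpha+2}{2\alpha}\,nx^2\Big)^{\frac\alpha{\alpha+2}}\Big\}\le C.
\]
The same holds with $\max_{k\le n}|S_k|$ in place of $S_n$.
\end{corollary}
\emph{Proof.} Take $u=x\sqrt n$ and $y=I(u)$. The upper bound is Theorem \ref{weak}. For the lower bound, multiply the martingale of Proposition \ref{ex} by an independent Bernoulli variable of mean $\min\{1,(K-1)/(Cy)\}$, with $C$ as in that proposition. The exponential moments are then at most $K$, and the tail probability is at least $cy^{-1/2}e^{-y}$. \hfill\qed

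\medskip
For $\alpha=1$, the optimal coefficient of $(nx^2)^{1/3}$ is therefore $(3/2)^{1/3}$. Unlike the examples in \cite{LV01,FGL12}, our extremal differences are not stationary, and we make no optimality claim within the stationary class.

\section{Concentration for functions of independent random variables}\label{s3}
Let $Z=f(\xi_1,\dots,\xi_n)$, where the $\xi_i$ are independent. Suppose that changing one argument changes $f$ by at most $M$. This is the property behind the applications in \cite{F17} to self-bounding functions and to maxima of empirical processes. Inequality (\ref{cosh}) gives a bound that is proportional to the variance and has a quadratic exponent for all deviations.

\begin{corollary}
For every $x>0$,
\[
\PP\big(|Z-\E Z|\ge x\big)\le\frac e2\,\frac{\Var(Z)}{nM^2}\,\Big(\exp\Big\{\frac{x^2}{4nM^2}\Big\}-1\Big)^{-1}.
\]
\end{corollary}
\emph{Proof.} The differences of the Doob martingale of $Z$ satisfy $|X_i|\le M$. By convexity, $e^{t^2X_i^2}-1\le(e^{t^2M^2}-1)X_i^2/M^2$. Take $t=x/(2M^2\sqrt n)$ and $w=t^2M^2$. By (\ref{cosh}) and Markov's inequality, the probability is at most
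\[
\frac e4\,\frac{\Var(Z)}{nM^2}\,\frac{e^w-1}{\cosh2w-1}.
\]
It remains to note that $\cosh2w-1=2\sinh^2w\ge(e^w-1)^2/2$. \hfill\qed

\end{document}
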